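# Partially Pooled Synthetic Controls Are Exactly Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially pooled synthetic controls estimate an average effect under staggered adoption by trading the fit for the average treated unit against the fits for individual units. We ask for the strongest guarantee that any estimator can extract from these two measures of fit. We allow arbitrary outcomes and average the squared error over the start date of a fixed adoption calendar. For every donor panel, any bound by a weighted sum of the two squared imbalances that some estimator satisfies is also satisfied by partial pooling, with the same constants. We then compute the minimax risk exactly and show that a unique pooling parameter attains it. The exchange rate between the imbalances is set by the donors' leverage, which is observable. For bounded outcomes we find the worst-case excess risk along the whole balance frontier. With many treated units it stays bounded away from zero at both endpoints, while suitable partial pooling makes it vanish.

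## 1 Introduction

The synthetic control method (SCM; Abadie et al., 2010) imputes a treated unit's missing outcome by a weighted average of donors. When units adopt a policy at different dates, there are two imbalances to control: the pooled imbalance $q^{\rm pool}$ of the average treated unit, and the unit-level imbalance $q^{\rm sep}$. Ben-Michael, Feller and Rothstein (2022; henceforth BFR) propose minimizing a weighted average of their squares. As the weight $\nu$ varies, the solutions trace out a *balance possibility frontier*.

BFR motivate this proposal with upper bounds under two outcome models. Those bounds do not say whether another estimator could make better use of the same two imbalances. They also depend on unknown parameters, so $\nu$ is chosen by a heuristic.

In this paper we ask what a point on the frontier is worth. If some weights have imbalances $p$ and $q$ over the whole untreated panel, how accurately can the average effect be estimated, and by what method? Under staggered adoption, the minimax root mean squared error turns out to be exactly
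$$p+\sqrt{h\,(q^2-p^2)}$$
whenever $q^2\ge(1+h)p^2$. Here $h$ is the leverage of a new period in a unit-level regression on the donors, typically of order the number of donors divided by the number of lags. Partially pooled SCM attains this value at exactly one $\nu$. We also prove an optimality property that holds for each donor panel separately, and give a rule for $\nu$ that uses only donor data.

**Related work.** The closest paper is Chen (2023), from which we take the idea of fixing the outcomes and averaging over treatment timing. For one treated unit, $N_0$ donors and $n$ possible dates, Chen uses the analysis of Hazan et al. (2007) to bound the excess risk of SCM by $O(N_0\log n/n)$. The same approach to the pooled fit of $J$ units costs a factor $J$. We show that fully pooled SCM does pay this factor and that partial pooling avoids it.

Other analyses of SCM under staggered adoption rest on stochastic assumptions (Cattaneo et al., 2022; Guggisberg, 2025). Sun et al. (2023) show that averaging across outcomes reduces the bias identified by Ferman and Pinto (2021). They consider a frontier like BFR's and describe its optimal parameter as infeasible. Spruk (2026) bounds a single unit's bias using the leverage of latent factors. We know of no earlier optimality result for partial pooling.

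Our arguments draw on online regression. Theorem 1 is a constrained analogue of an identity for ridge regression (Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013). Exact bounds of the same algebraic shape as our minimax value, with two-point lower bounds, appear for gradient methods in Cesa-Bianchi et al. (1996); see also Hassibi et al. (1996). In our setting the unit-level fit acts as the regularizer. The lower bounds must also be realized in a panel whose units share donors over overlapping windows.

**Motivating example: Two donors.** Suppose that many units adopt at distinct dates, that there are two donors, and that outcomes follow a noisy seasonal factor. In the example of Section 6, the absolute error of separate SCM converges to $1/2$. With BFR's heuristic for $\nu$ it converges to about $0.14$, with or without an intercept shift. With our rule it vanishes at rate $J^{-1/2}$.

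**Paper roadmap.** Section 2 sets up the problem. Section 3 gives an error bound and its converse. Section 4 determines how much to pool. Section 5 gives extensions, Section 6 compares the two rules in a factor model, and Section 7 discusses limitations. The appendix contains the proofs.

## 2 Preliminaries

### 2.1 Setup and notation

There are $J$ treated units, indexed by $j$, and $N_0$ never-treated donors, indexed by $i$. We write $Y_{ju}$ and $Y_{iu}$ for their *untreated* potential outcomes at date $u$. These are arbitrary fixed numbers, and there is no anticipation. Let $\operatorname{avg}_j=J^{-1}\sum_j$.

A *calendar* is a list of integer offsets $0=a_1\le\dots\le a_J$. If the calendar starts at date $t$, unit $j$ adopts at $T_j=t+a_j$. Units with the same offset form a cohort. The possible start dates are $t=m+1,\dots,T$, where $T=m+n$.

### 2.2 Estimand and risk

The estimand is $\mathrm{ATT}_0$, the average effect in the period of adoption. An estimator sees the adoption dates, all donor outcomes, and $Y_{ju}$ for $u<T_j$. It must impute $\operatorname{avg}_jY_{j,a_j+t}$. Outcomes under treatment are unrestricted, and we hold them fixed in all lower bounds.

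Let $e_t=\widehat{\mathrm{ATT}}_0-\mathrm{ATT}_0$ when the calendar starts at $t$. The risk is
$$R=\frac1n\sum_{t=m+1}^{T}e_t^2,$$
with an expectation added for randomized estimators. This is the mean squared error under a uniformly random start date. Which units adopt, their order and their spacing may all depend on the outcomes.

### 2.3 Partially pooled SCM

Let $\Delta^{\rm scm}$ be the set of $N_0\times J$ matrices $\Gamma=(\gamma_{ij})$ whose columns lie in the simplex. Define the synthetic outcomes and the gaps by
$$x_{js}(\Gamma)=\sum_i\gamma_{ij}Y_{i,a_j+s},\qquad r_{js}(\Gamma)=Y_{j,a_j+s}-x_{js}(\Gamma).$$
Their averages over $j$ are $\bar x_s$ and $\bar r_s$. For $\nu\in[0,1]$, write $\eta=1-\nu$ and
$$f_s=\nu\,\bar r_s^2+\eta\operatorname{avg}_jr_{js}^2,\qquad F_t=\sum_{s=1}^tf_s.$$
Let $\Gamma_t$ minimize $F_t$ over $\Delta^{\rm scm}$, and let $V_t$ be the minimum. Ties may be broken by any deterministic rule based on observed data.

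With $L=t-1$ lags, $F_{t-1}/L=\nu(q^{\rm pool})^2+(1-\nu)(q^{\rm sep})^2$. So partially pooled SCM uses $\Gamma_{t-1}$ at start date $t$, and its error is $e_t=\bar r_t(\Gamma_{t-1})$. Separate SCM is $\nu=0$ and pooled SCM is $\nu=1$.

We set BFR's ridge penalty to zero. We also leave the two imbalances unnormalized. BFR's normalization is a data-dependent relabeling of the same frontier.

## 3 Estimation error without an outcome model

### 3.1 Measures of balance and leverage

The *hindsight imbalances* of $\Gamma$ are
$$Q^{\rm pool}(\Gamma)^2=\frac1n\sum_{s=1}^T\bar r_s(\Gamma)^2,\qquad Q^{\rm sep}(\Gamma)^2=\frac1n\sum_{s=1}^T\operatorname{avg}_jr_{js}(\Gamma)^2.$$
These are BFR's two measures on the full untreated panel, multiplied by $\sqrt{T/n}$. Always $Q^{\rm pool}\le Q^{\rm sep}$.

A *contrast* is an $N_0\times J$ matrix $D$ whose columns sum to zero. Put
$$\|D\|_t^2=\sum_{s=1}^t\Big[\nu\,\bar x_s(D)^2+\eta\operatorname{avg}_jx_{js}(D)^2\Big].$$
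The *pooled leverage* and the *unit-level leverage* are
$$H_t(\nu)=\sup_D\frac{\bar x_t(D)^2}{\|D\|_{t-1}^2},\qquad h_{jt}=\sup_D\frac{x_{jt}(D)^2}{\sum_{s<t}x_{js}(D)^2},$$
where the suprema run over contrasts and $0/0=0$. Taking maxima over start dates, set
$$H(\nu)=\max_tH_t(\nu),\qquad h=\max_t\operatorname{avg}_jh_{jt}.$$

The quantity $h_{jt}$ is the usual out-of-sample leverage in a regression on donor differences. Both $H$ and $h$ depend only on the calendar and the donors. By Cauchy–Schwarz,
$$\bar x_t(D)^2\le\big(\operatorname{avg}_jh_{jt}\big)\operatorname{avg}_j\sum_{s<t}x_{js}(D)^2.$$
Hence, for $\nu<1$,
$$H(\nu)\le\frac{h}{1-\nu}.\tag{1}$$
The pooled fit has $J(N_0-1)$ free parameters, but the right side of (1) involves only regressions with $N_0-1$ parameters.

### 3.2 Error bounds

**Theorem 1.** *If $H(\nu)<\infty$, partially pooled SCM satisfies $e_t^2\le(1+H_t(\nu))(V_t-V_{t-1})$ at every start date. Consequently,*
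$$R\le\big(1+H(\nu)\big)\min_{\Gamma\in\Delta^{\rm scm}}\Big\{\underbrace{\nu\,Q^{\rm pool}(\Gamma)^2}_{\text{pooled fit}}+\underbrace{(1-\nu)\,Q^{\rm sep}(\Gamma)^2}_{\text{unit-level fit}}\Big\}.$$

The bound is deterministic. In particular, it does not require the fitted weights to be independent of any shocks. The next result shows that it cannot be improved by any method, for any donor panel.

**Theorem 2.** *Fix any calendar and any donor outcomes. Let $C_p,C_s\ge0$, not both zero, and set $\nu=C_p/(C_p+C_s)$. Consider the guarantee*
$$R\le C_p\,Q^{\rm pool}(\Gamma)^2+C_s\,Q^{\rm sep}(\Gamma)^2\quad\text{for all }(Y_{ju})\text{ and all }\Gamma\in\Delta^{\rm scm}.\tag{2}$$
*The following are equivalent:*

*(a) some estimator satisfies (2);*

*(b) partially pooled SCM with parameter $\nu$ satisfies (2);*

*(c) $C_p+C_s\ge1+H(\nu)$.*

The estimator in (a) may use negative weights, an outcome model, or the later history of the donors. None of these yields a guarantee of this form that partial pooling lacks.

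Theorem 2 also tells us when the unit-level fit is indispensable.

**Corollary 1.** *Suppose there are $G$ cohorts and $N_0-1\le m<G(N_0-1)$. For Lebesgue-almost every donor panel, $H(\nu)<\infty$ for all $\nu<1$, but no estimator satisfies (2) with $C_s=0$.*

## 4 How much to pool

### 4.1 The minimax choice of $\nu$

For $0<p\le q$ and $h_0>0$, let $\mathcal Y(p,q,h_0)$ be the set of panels such that $h\le h_0$ and some $\Gamma\in\Delta^{\rm scm}$ has $Q^{\rm pool}(\Gamma)\le p$ and $Q^{\rm sep}(\Gamma)\le q$.

**Assumption 1 (Staggered calendar).** There are at least three donors and at least two cohorts. The first cohort is no larger than the second, and $\min(m,n)\ge2a_J+2$.

The condition on cohort sizes holds whenever adoption dates are distinct.

**Theorem 3.** *Fix a calendar satisfying Assumption 1.*

*(a) The minimax risk over $\mathcal Y(p,q,h_0)$, among all estimators, is*
$$R^*=\begin{cases}\Big(p+\sqrt{h_0(q^2-p^2)}\Big)^2,&q^2\ge(1+h_0)p^2,\\[4pt](1+h_0)\,q^2,&\text{otherwise.}\end{cases}$$

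*(b) Partially pooled SCM attains $R^*$ if and only if $\nu=\nu^*$, where*
$$1-\nu^*=\min\left\{1,\ \frac{p\sqrt{h_0}}{\sqrt{q^2-p^2}}\right\}.$$

*(c) Pooled SCM has infinite worst-case risk over this class.*

Pooled imbalance passes into the error one for one. The dispersion of the unit-level gaps, $\sqrt{q^2-p^2}$, is multiplied by $\sqrt{h_0}$. Poor unit-level fits therefore do little harm when leverage is small, provided that $\nu$ is suitably close to one. Separate SCM is minimax exactly when the two imbalances nearly coincide, in the sense that $q^2\le(1+h_0)p^2$.

### 4.2 A feasible choice of $\nu$

The value $\nu^*$ depends on the unknown ratio $p/q$. We can avoid this by pooling until the leverage reaches one:
$$\nu^{\rm lev}=\max\{\nu\in[0,1]:H(\nu)\le1\},$$
with $\nu^{\rm lev}=0$ if the set is empty. The set is closed and $H$ is nondecreasing, so $\nu^{\rm lev}$ can be found by bisection.

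**Corollary 2.** *If $h\le1$, partially pooled SCM with $\nu^{\rm lev}$ satisfies*
$$R\le2\min_{\Gamma\in\Delta^{\rm scm}}\big\{(1-h)\,Q^{\rm pool}(\Gamma)^2+h\,Q^{\rm sep}(\Gamma)^2\big\}.$$
*Moreover, its risk is at most $2R^*$ on every class $\mathcal Y(p,q,h_0)$ simultaneously.*

Under simultaneous adoption, $H(\nu)=h$ for all $\nu$. The rule then pools fully whenever $h\le1$, in agreement with BFR's advice for that case.

### 4.3 Bounded outcomes

The failure of pooled SCM in Theorem 3 uses large donor outcomes. We now bound the outcomes, drop all conditions on leverage, and determine the cost of every $\nu$.

Take $m=0$. Let $\mathcal E(\nu)$ be the supremum of
$$R-\min_{\Gamma\in\Delta^{\rm scm}}Q^{\rm pool}(\Gamma)^2$$
for partially pooled SCM, over all calendars and all panels with $|Y_{ju}-Y_{iu}|\le1$. This is the worst-case excess risk over the best fixed weights for the ATT. Define the effective dimension
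$$d=N_0\min\Big\{J,\frac1{1-\nu}\Big\}.$$

**Theorem 4.** *For all $J,N_0,n\ge2$ and $\nu\in[0,1]$,*
$$\frac1{576}\Big[(1-\nu)+\frac dn\log\Big(1+\frac nd\Big)\Big]\le\mathcal E(\nu)\le\underbrace{(1-\nu)}_{\text{under-pooling}}+\underbrace{\frac{2d}n\Big[2+\log\Big(1+\frac{N_0n^2}{d^2}\Big)\Big]}_{\text{over-fitting}}.$$

Since also $\mathcal E\le1$, this determines $\mathcal E(\nu)$ up to constants for fixed $N_0$, uniformly in $J$, $n$ and $\nu$.

When $J\ge n$, both $\mathcal E(0)$ and $\mathcal E(1)$ are bounded away from zero. In contrast, $1-\nu=\min\{1,\sqrt{N_0\log n/n}\}$ gives $\mathcal E=O(\sqrt{N_0\log n/n})$ for every $J$. BFR observe that a small step back from $\nu=1$ greatly improves the unit-level fits. Theorem 4 shows that such a step can also decide whether the excess risk for the ATT vanishes.

## 5 Extensions

### 5.1 Intercept shifts, penalties and donor pools

The proof of Theorem 1 uses only that the gaps are affine in parameters ranging over a convex set. It therefore covers intercept shifts, once contrasts include an intercept. It also covers a fixed convex quadratic penalty added to every $F_t$, such as a ridge or covariate term. The penalty's quadratic part is then added to $\|D\|_t^2$, and the penalty divided by $n$ is added inside the minimum. A ridge term makes the leverage finite even when donors outnumber lags.

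Not-yet-treated donors are also allowed in Theorem 1, because the pools $\{i:T_i>T_j+K\}$ do not depend on the start date.

### 5.2 Later event times

Define $H^{(k)}(\nu)$ as $H(\nu)$, with $\bar x_{t+k}$ in place of $\bar x_t$. The analogue of (1) holds by the same argument.

**Proposition 1.** *If $H^{(k)}(\nu)<\infty$, the risk of partially pooled SCM for $\mathrm{ATT}_k$ is at most $\big(1+(k+1)^2H^{(k)}(\nu)\big)V_{T+k}/n$.*

### 5.3 Fixed adoption dates

Stationarity can replace the random start date. Suppose that $T_1\ge n$ is fixed and that $(Y_{ju}-Y_{iu})_{j,i}$ is strictly stationary in $u$, with entries bounded by one. Fit the weights on the last $L$ lags for each $L=0,\dots,n-1$, breaking ties by minimum norm, and average the $n$ solutions.

By stationarity, the error of the $L$-lag fit has the law of $e_{L+1}$. By Jensen's inequality, the averaged weights have mean squared error at most $\mathbb E R$. This exceeds $\min_\Gamma\mathbb E\,\bar r_1(\Gamma)^2$ by at most the upper bound in Theorem 4. No mixing condition is needed.

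## 6 Comparison in a linear factor model

BFR's heuristic first fits separate SCM and sets $\hat\nu=q^{\rm pool}/\operatorname{avg}_jq_j$, where $q_j$ is unit $j$'s root mean squared gap. It then places weights $\hat\nu$ and $1-\hat\nu$ on the two squared imbalances, each divided by its value under separate SCM.

**Proposition 2.** *Suppose every unit follows $Y_{\ell u}=\phi_\ell\cdot\mu_u+\varepsilon_{\ell u}$, with deterministic $|\phi_\ell\cdot\mu_u|\le M$ and independent $N(0,\sigma^2)$ noise. Suppose each treated loading lies in the convex hull of the donor loadings. Fix $N_0$, $M$ and $\sigma>0$. Let the offsets be distinct, and let $m=n\ge J\to\infty$.*

*(a) With $\nu^{\rm lev}$, $R=O_P(1/J)$.*

*(b) There is such a model, with two donors and one factor, in which BFR's heuristic has $R>0.14^2$ with probability tending to one. This holds with or without intercept shifts.*

The reason for (b) is that separate SCM is biased in this model. Its pooled imbalance, which the heuristic uses as a normalizer, therefore does not vanish. The effective value of $1-\nu$ stays positive even though the leverage tends to zero.

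## 7 Discussion

Partial pooling attains every guarantee of the form (2) that any estimator can attain. How far to pool is governed by a quantity that can be computed from the donors.

The results have three main limits. First, the exact statements concern $\mathrm{ATT}_0$ and average over start dates. Some such condition is needed, since an unrestricted outcome at a single known date cannot be predicted. Second, the lower bounds use adversarial panels, and those for Theorem 4 use widely spaced adoption dates. Third, small leverage requires a long pre-period relative to the number of donors. The teacher bargaining data in BFR do not have one, and we draw no conclusion about that application. The exact minimax risk for $k>0$ remains open.

## Appendix A: Proofs

### A.1 Error bounds

**Proof of Theorem 1.** Let $D_t=\Gamma_t-\Gamma_{t-1}$. The function $F_{t-1}$ is quadratic, with second-order part $\|\cdot\|_{t-1}^2$. By optimality, its derivative at $\Gamma_{t-1}$ in direction $D_t$ is nonnegative. Since $f_t\ge\bar r_t^2$,
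$$V_t-V_{t-1}\ge\|D_t\|_{t-1}^2+\bar r_t(\Gamma_t)^2.\tag{A.1}$$
Also $e_t=\bar r_t(\Gamma_t)+\bar x_t(D_t)$, so
$$|e_t|\le|\bar r_t(\Gamma_t)|+\sqrt{H_t(\nu)}\,\|D_t\|_{t-1}.$$
Cauchy–Schwarz and (A.1) give the first claim. For the second, sum over $t$ and use $V_m\ge0$. ∎

**Proof of Proposition 1.** The error at start date $t$ is
$$\bar r_{t+k}(\Gamma_{t-1})=\bar r_{t+k}(\Gamma_{t+k})+\sum_{s=t}^{t+k}\bar x_{t+k}(D_s).$$
The seminorms increase with their index, so $|\bar x_{t+k}(D_s)|\le\sqrt{H^{(k)}}\,\|D_s\|_{s-1}$ for $s\ge t$.

Let $S_1=\sum_{s\le T+k}\bar r_s(\Gamma_s)^2$ and $S_2=\sum_{s\le T+k}\|D_s\|_{s-1}^2$. By Minkowski's inequality, the vector of errors has Euclidean norm at most $\sqrt{S_1}+(k+1)\sqrt{H^{(k)}S_2}$. By (A.1), $S_1+S_2\le V_{T+k}$. Cauchy–Schwarz gives the result. ∎

**Proof of Theorem 2.** Theorem 1 shows that (c) implies (b), and (b) implies (a) trivially. Assume (a), and put $C=C_p+C_s$.

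Let $\Gamma^0$ be the uniform weights. Fix a start date $t$, a real number $c$, and a contrast $D$ small enough that $\Gamma^0\pm D\in\Delta^{\rm scm}$. For $\xi=\pm1$, define
$$Y^\xi_{j,a_j+s}=x_{js}(\Gamma^0)+\xi\,x_{js}(D)\mathbf 1\{s\ge t\}+\xi c\,\mathbf 1\{s=t\}\qquad(s\ge1).$$
Set the treated units' earlier outcomes to zero. In panel $\xi$,
$$F_T(\Gamma^0+\xi D)=\|D\|_{t-1}^2+c^2.$$

At start date $t$, the two panels give the same observations, and the quantities to be imputed differ by $2(\bar x_t(D)+c)$. In one of the panels the expected squared error is therefore at least $(\bar x_t(D)+c)^2$. So (2) implies
$$(\bar x_t(D)+c)^2\le C\big(\|D\|_{t-1}^2+c^2\big).$$
By homogeneity this holds for all $c$ and all contrasts $D$. Taking $c=0$ shows that $H_t(\nu)<\infty$. Maximizing over $c$ and $D$ then gives $C\ge1+H_t(\nu)$. Since $t$ was arbitrary, (c) follows. ∎

**Proof of Corollary 1.** Let $z_{iu}=Y_{iu}-Y_{N_0u}$ for donors $i<N_0$. Form the matrix with entries $z_{i,a+s}$, with rows $s=1,\dots,m+1$ and one column for each $i<N_0$ and each distinct offset $a$.

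If this matrix has full row rank, some contrast has $\bar x_s=0$ for $s\le m$ and $\bar x_{m+1}=1$. Then $H(1)=\infty$. If each cohort's block has full column rank on the first $m$ rows, then $h<\infty$.

These rank conditions hold outside the zero set of a polynomial, so it suffices to find one panel satisfying them. Take $z_{iu}=\exp(u^2+iu/N_0)$. After rescaling rows and columns, the matrix is Vandermonde with distinct nodes $\exp(2a+i/N_0)$, and both conditions hold. Now apply (1) and Theorem 2. ∎

### A.2 Minimax risk

**Proof of Theorem 3.** *Upper bound.* By Theorem 1 and (1), on the class,
$$R\le(1+h_0/\eta)\big(p^2+\eta(q^2-p^2)\big).\tag{A.2}$$
Over $\eta\in(0,1]$, the right side has minimum $R^*$, attained at $\eta^*=1-\nu^*$.

*The donors.* Call the first two cohorts $A$ and $B$. Let their offsets be $0$ and $\delta$, and their shares of the treated units be $\pi_A\le\pi_B$. Set $\rho_j=\rho_A=c/\pi_A$ on $A$, $\rho_j=\rho_B=-c/\pi_B$ on $B$, and $\rho_j=0$ elsewhere. Then $\operatorname{avg}_j\rho_j=0$. Choose $c>0$ so that $\operatorname{avg}_j\rho_j^2=h_0$.

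Let $t'=m+a_J+2\le T$ and $\epsilon=\sqrt{\pi_A}\,\rho_A$. Define two series that vanish except as follows:

- $z^A$ takes the values $1,\rho_A,\epsilon\rho_A$ at dates $1,\ m+1,\ t'$.
- $z^B$ takes the values $1,\rho_B,\epsilon\rho_B$ at dates $\delta+1,\ \delta+m+1,\ \delta+t'$.

Their supports are disjoint. Let three donors be $\Lambda z^A$, $\Lambda z^B$ and $-\Lambda(z^A+z^B)$, and let any others be zero. Every synthetic control is a combination of $z^A$ and $z^B$. For large $\Lambda$, any prescribed bounded set of coefficient pairs lies in the interior of the feasible set.

*Their leverage.* Because the supports are disjoint, $h_{jt}=0$ unless one of the two series, say $z$, is nonzero at $a_j+t$. In that case
$$h_{jt}=\frac{z(a_j+t)^2}{\sum_{s<t}z(a_j+s)^2}.$$
At $t=m+1$ this gives $h_{jt}=\rho_j^2$, with average $h_0$.

For $t>m+1$, only the dates $\delta+m+1$, $t'$ and $\delta+t'$ matter. The first is met only by cohort $A$, with leverage $\rho_B^2$. The other two give leverage at most $\epsilon^2$, because the preceding nonzero value of the series lies in every unit's window. Hence
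$$\operatorname{avg}_jh_{jt}\le\pi_A\rho_B^2+\epsilon^2\le\pi_B\rho_B^2+\pi_A\rho_A^2=h_0.$$

*The treated units.* Put
$$\alpha=\sqrt n\min\Big\{p,\frac q{\sqrt{1+h_0}}\Big\},\qquad\beta=\sqrt{\frac{nq^2-\alpha^2}{h_0}}.$$
In both cases of the theorem, $\alpha/\beta=\eta^*$ and $(\alpha+\beta h_0)^2=nR^*$. For $\xi=\pm1$, let the treated units' outcomes vanish except for
$$Y_{j,a_j+m+1}=\xi(\alpha+\beta\rho_j^2),\qquad Y_{j,a_j+t'}=\xi\epsilon\beta\rho_j^2.$$

Let $\Gamma^\xi$ assign the synthetic control $\xi\beta\rho_Az^A$ to cohort $A$, $\xi\beta\rho_Bz^B$ to cohort $B$, and zero to the rest. Its gaps are $-\xi\beta\rho_j$ at $s=1$, $\xi\alpha$ at $s=m+1$, and zero otherwise. Thus
$$nQ^{\rm pool}(\Gamma^\xi)^2=\alpha^2\le np^2,\qquad nQ^{\rm sep}(\Gamma^\xi)^2=\alpha^2+\beta^2h_0=nq^2.$$
Both panels therefore belong to the class. At start date $m+1$ they give identical observations, and the quantities to be imputed are $\pm(\alpha+\beta h_0)$. So every estimator has $R\ge R^*$ on one of them. This proves (a) and the sufficiency in (b).

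*Uniqueness among $\nu<1$.* Take $\xi=1$ and $0<\eta\ne\eta^*$. Since $V_m=0$ and $\eta>0$, all gaps of $\Gamma_m$ vanish at $s=1$. Its synthetic outcomes at $s=m+1$ are then zero, so $e_{m+1}^2=nR^*$. It remains to show that $e_{t'}\ne0$.

For a contrast $D$, let $u_j$ be the coefficient that column $j$ puts on $z^A$ if $j\in A$, and on $z^B$ if $j\in B$. Set $u_j=0$ otherwise, and let $\psi(D)=\operatorname{avg}_j\rho_ju_j$. Then
$$x_{j1}(D)=u_j,\qquad x_{j,m+1}(D)=\rho_ju_j,\qquad x_{jt'}(D)=\epsilon\rho_ju_j.$$
The derivative of $F_{t'-1}$ at $\Gamma^1$ in direction $D$ is therefore $2(\eta\beta-\alpha)\psi(D)$.

Since $\eta\beta\ne\alpha$ and feasible directions give both signs of $\psi$, the matrix $\Gamma^1$ is not a minimizer. By convexity, the derivative in direction $D=\Gamma_{t'-1}-\Gamma^1$ is strictly negative, so $\psi(D)\ne0$. Hence $e_{t'}=-\epsilon\psi(D)\ne0$, and $R>R^*$.

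*Pooled SCM.* Fix $b>0$ and a small $\epsilon>0$, and let $s_0=a_J+2$. Build the donors as before from two new series:

- $z^A$ takes the values $\epsilon,1,\sqrt{h_0}$ at dates $1,\ s_0,\ m+1$.
- $z^B$ takes the value $1$ at date $\delta+s_0\le m$.

Only cohort $A$ at $t=m+1$ has nonzero leverage, and it is at most $h_0$. Let $Y_{j1}=\epsilon b/\pi_A$ for $j\in A$, and let all other outcomes of treated units be zero. For small $\epsilon$, the zero synthetic control shows that the panel is in the class.

For large $\Lambda$, we can assign $bz^A/\pi_A$ to cohort $A$, $-bz^B/\pi_B$ to cohort $B$, and zero to the rest. This gives exact pooled fit for $s\le m$, so every pooled minimizer has $\bar r_1=0$. At $s=1$ and $s=m+1$, only cohort $A$ meets a nonzero series, and that series is $z^A$. It follows that $\bar x_{m+1}=(\sqrt{h_0}/\epsilon)\,\bar x_1=b\sqrt{h_0}$. Thus $R\ge b^2h_0/n$ with $b$ arbitrary. This proves (c) and completes (b). ∎

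**Proof of Corollary 2.** If $h\le1$, then $H(1-h)\le1$ by (1), and trivially so when $h=0$. Thus $\nu^{\rm lev}\ge1-h$. Theorem 1 and $Q^{\rm pool}\le Q^{\rm sep}$ give the first claim.

For every $\eta\in(0,1]$, the right side of (A.2) is at least $p^2+h_0(q^2-p^2)$ and at least $h_0q^2$. The same is therefore true of $R^*$. If $h_0\le1$, the first claim gives $R\le2\{p^2+h_0(q^2-p^2)\}\le2R^*$. If $h_0>1$, then $H(\nu^{\rm lev})\le h_0$, and Theorem 1 gives $R\le(1+h_0)q^2\le2R^*$. ∎

### A.3 Bounded outcomes

Write $\kappa=\min\{J,1/\eta\}$, so that $d=N_0\kappa$.

**Proof of Theorem 4, upper bound.** We adapt the argument of Hazan et al. (2007) to the block structure of the objective. Let $z_{js}=(Y_{j,a_j+s}-Y_{i,a_j+s})_i$, so that $r_{js}=z_{js}'\gamma_j$ and $\|z_{js}\|_2^2\le N_0$. Regard $\Gamma$ as a vector and write $F_t(\Gamma)=\Gamma'A_t\Gamma$.

Let $v_t=(A_t-A_{t-1})\Gamma_{t-1}$. Its $j$th block is $c_{jt}z_{jt}/J$, where
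$$c_{jt}=\nu\bar r_t(\Gamma_{t-1})+\eta r_{jt}(\Gamma_{t-1})\in[-1,1].$$
Put $g_t=-v_t'D_t$. The optimality conditions $D_t'A_{t-1}\Gamma_{t-1}\ge0$ and $D_t'A_t\Gamma_t\le0$ give $D_t'A_tD_t\le g_t$. Convexity gives $f_t(\Gamma_{t-1})-f_t(\Gamma_t)\le2g_t$.

For $\epsilon>0$, let $b_t=v_t'(A_t+\epsilon I/J)^{-1}v_t$. Since $\|D_t\|_F^2\le2J$, Cauchy–Schwarz gives $g_t^2\le b_t(g_t+2\epsilon)$. Hence $g_t\le b_t+2\epsilon$.

We also have $e_t^2\le f_t(\Gamma_{t-1})$, $f_t(\Gamma_t)\le V_t-V_{t-1}$, and $V_n/n\le\min_\Gamma Q^{\rm pool}(\Gamma)^2+\eta$. Together these give
$$R-\min_\Gamma Q^{\rm pool}(\Gamma)^2\le\eta+4\epsilon+\frac2n\sum_tb_t.\tag{A.3}$$

For vectors $y_t\in\mathbb R^k$ and $\lambda>0$,
$$\sum_ty_t'\Big(\lambda I+\sum_{s\le t}y_sy_s'\Big)^{-1}y_t\le k\log\Big(1+\frac{\sum_t\|y_t\|^2}{k\lambda}\Big).\tag{A.4}$$
Indeed, each summand is at most the increment of the log determinant, and the final determinant is bounded through its trace. We use (A.4) in two ways.

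First, $v_tv_t'\preceq f_t(\Gamma_{t-1})(A_t-A_{t-1})\preceq A_t-A_{t-1}$ and $\|v_t\|^2\le N_0/J$. So
$$\sum_tb_t\le N_0J\log\big(1+n/(J\epsilon)\big).$$

Second, if $\eta>0$, then $A_t$ dominates the block-diagonal matrix with blocks $(\eta/J)\sum_{s\le t}z_{js}z_{js}'$. Hence
$$b_t\le\frac1\eta\operatorname{avg}_jz_{jt}'\Big(\frac\epsilon\eta I+\sum_{s\le t}z_{js}z_{js}'\Big)^{-1}z_{jt},\qquad\sum_tb_t\le\frac{N_0}\eta\log\Big(1+\frac{\eta n}\epsilon\Big).$$

Thus $\sum_tb_t\le d\log(1+n/(\kappa\epsilon))$. Take $\epsilon=d/n$ in (A.3). ∎

**Proof of Theorem 4, lower bound.** Take $a_j=(j-1)n$. The dates $a_j+s$ are then all distinct, so we can choose outcomes freely for each unit $j$ and round $s$. All outcomes not specified below are zero.

Group the donors into $\lfloor N_0/2\rfloor$ pairs, and let $w_{ij}=\gamma_{2i-1,j}-\gamma_{2i,j}$. Each construction uses a share $\pi\ge1/2$ of the treated units, called active. We write $\langle\cdot,\cdot\rangle$ for the inner product averaged over active units.

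*Under-pooling.* Let $\eta>0$. Take $2\lfloor J/2\rfloor$ active units and a sign vector $u$ with $\langle u,\mathbf 1\rangle=0$. Use only the first donor pair, and write $w=w_1$.

In odd rounds, the pair has outcomes $\pm1/2$ and unit $j$ has outcome $u_j/2$. In even rounds, the pair has outcomes $\pm\sqrt\eta\,u_j/2$ and unit $j$ has outcome zero. Then $w=0$ has zero pooled imbalance.

Before round $2c$, the objective is proportional to
$$c\big[\nu\pi\langle w,\mathbf 1\rangle^2+\eta\langle u-w,u-w\rangle\big]+(c-1)\eta\big[\nu\pi\langle w,u\rangle^2+\eta\langle w,w\rangle\big].$$
Its unique minimizer is $w=\theta u$, with
$$\theta=\frac c{c+(c-1)(\nu\pi+\eta)}\in[1/2,1].$$
So $e_{2c}^2=\pi^2\eta\theta^2/4\ge\eta/64$. At least a third of the rounds are even, which gives $\mathcal E\ge\eta/192$.

*Over-fitting.* Let $k$ be the power of two with $\kappa/2<k\le\kappa$, and take $k\lfloor J/k\rfloor$ active units. Repeating the entries of a Hadamard matrix gives orthonormal sign vectors $u_1,\dots,u_k$.

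Cycle through the $P=k\lfloor N_0/2\rfloor\ge d/6$ combinations $(i,b)$, spending two consecutive rounds on each. In both rounds, donor pair $i$ has outcomes $\pm u_{bj}/2$. All active units have outcome $\xi/2$ in the first round and $-\xi/2$ in the second.

The choice $w=0$ has pooled gap of size $\pi/2$ in every round. The weights fitted for the first of the two rounds do not depend on the sign $\xi$. We may therefore choose $\xi$ so that the first error has size at least $\pi/2$.

Consider the second round of combination $(i,b)$ in cycle $c$. The linear terms from completed pairs of rounds cancel. Up to a positive factor and a constant, the objective is
$$\nu\pi\sum_{i',b'}n_{i'b'}\langle w_{i'},u_{b'}\rangle^2+\eta\sum_{i'}n_{i'}\langle w_{i'},w_{i'}\rangle-2\xi(\nu\pi+\eta)\langle w_i,u_b\rangle.$$
Here $n_{i'b'}$ counts past rounds of each combination, and $n_{i'}=\sum_{b'}n_{i'b'}$. In particular, $n_{ib}=2c-1\le n_i\le2ck$.

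With $\omega=\langle w_i,u_b\rangle$, the display is at least
$$(\nu\pi n_{ib}+\eta n_i)\,\omega^2-2\xi(\nu\pi+\eta)\,\omega.$$
Equality holds when $w_i=\omega u_b$ and the other $w_{i'}$ vanish, which is feasible for $|\omega|\le1$. So every minimizer has $\omega=\xi\theta$, where
$$\theta=\frac{\nu\pi+\eta}{\nu\pi n_{ib}+\eta n_i}\in\Big[\frac1{8c},\,1\Big].$$
The lower limit uses $\nu\pi+\eta\ge1/2$ and $\eta k\le1$.

The second error has size $\pi(1+\theta)/2$, so the two rounds contribute excess loss at least $1/(64c)$. Summing,
$$n\mathcal E\ge\frac1{64}\sum_{l=1}^{\lfloor n/2\rfloor}\frac1{\lceil l/P\rceil}\ge\frac P{64}\log\Big(1+\frac{\lfloor n/2\rfloor}P\Big)\ge\frac d{384}\log\Big(1+\frac nd\Big).$$
Combining the two lower bounds gives the constant $1/(192+384)$. ∎

### A.4 Linear factor model

**Proof of Proposition 2(a).** We use two standard bounds. An $r\times k$ standard Gaussian matrix with $r\ge k$ has least singular value at least $\sqrt r-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Also, $P(\chi_k^2>2k+3x)\le e^{-x}$ (Laurent and Massart, 2000).

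Consider the $m\times N_0$ matrix of donor outcomes in unit $j$'s first $m$ rounds. Project its columns onto an $(m-N_0)$-dimensional subspace orthogonal to their means. The result is $\sigma$ times a standard Gaussian matrix. Take $x=\sqrt m/4$ and a union bound over $J\le m$ units. With probability tending to one, all $J$ donor matrices have least singular value at least $\sigma\sqrt m/2$. On that event,
$$\operatorname{avg}_jh_{jt}\le\frac4{\sigma^2m}\operatorname{avg}_j\sum_iY_{i,a_j+t}^2\le\frac8m\Big(\frac{N_0M^2}{\sigma^2}+\frac{X_t}J\Big),$$
where $X_t\sim\chi^2_{JN_0}$ because the offsets are distinct. A union bound over $t$ gives
$$h=O_P\Big(\frac1m+\frac{\log m}{Jm}\Big)=O_P(1/J).$$

Let $\Gamma$ reproduce the treated loadings. For each $s$, its gaps are independent across $j$, with mean zero and variance at most $2\sigma^2$. So $\mathbb E\,Q^{\rm pool}(\Gamma)^2\le4\sigma^2/J$ and $\mathbb E\,Q^{\rm sep}(\Gamma)^2\le4\sigma^2$. Now apply Corollary 2. ∎

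**Proof of Proposition 2(b).** Take $\mu_u=(-1)^u$, donor loadings $\pm1$, treated loadings $1$, $\sigma^2=2$, and $a_j=2(j-1)$. Let $w_j\in[-1,1]$ be the difference between unit $j$'s two weights. Then
$$r_{js}=(1-w_j)(-1)^s+U_{js}-w_jZ_{js},$$
where $U_{js}$ and $Z_{js}$ are independent centered Gaussians with variances $3$ and $1$.

Fix any sequence of start dates. Every sample second moment, over the pre-period, of two of the series $(-1)^s$, $U_{js}$ and $Z_{j's}$ has variance $O(1/m)$, uniformly in $j$ and $j'$. This is because the products being averaged are uncorrelated over $s$. Cross moments between different units have mean zero. Since the coefficients are bounded, the following hold uniformly in $w$:
$$(q^{\rm pool})^2=(1-\bar w)^2+o_P(1),\qquad\operatorname{avg}_j\big|q_j^2-(1-w_j)^2-3-w_j^2\big|=o_P(1).$$

Suppose the effective weight on $(q^{\rm sep})^2$ converges in probability to $\eta>0$. The objective is then uniformly within $o_P(1)$ of
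$$(1-\bar w)^2+\eta\bar w^2+2\eta\operatorname{avg}_j(w_j-\bar w)^2+3\eta.$$
This exceeds its minimum by at least $2\eta\operatorname{avg}_j(w_j-w^\circ)^2$, where $w^\circ=1/(1+\eta)$. So $\operatorname{avg}_j(\hat w_j-w^\circ)^2=o_P(1)$.

By Cauchy–Schwarz, we may replace $\hat w_j$ by $w^\circ$ in $e_t$ at a cost of $o_P(1)$. The remaining noise is an average of $J$ independent centered terms. Therefore
$$|e_t|\overset{P}{\to}\frac\eta{1+\eta}.$$

For separate SCM, $\eta=1$. Then $(q^{\rm pool})^2\to1/4$, $(q^{\rm sep})^2\to7/2$ and $\hat\nu\to1/\sqrt{14}$ in probability. The heuristic's effective weight thus has the limit given by
$$\frac{1-\eta}\eta=\frac{14}{\sqrt{14}-1},\qquad\text{so that}\qquad\frac\eta{1+\eta}=0.1407\ldots$$
This holds along every sequence of start dates. Hence the fraction of dates with $|e_t|<0.1405$ tends to zero in probability, which gives the bound on $R$.

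Finally, an intercept shift subtracts each unit's pre-period mean gap. The mean square of these shifts across units is $o_P(1)$, uniformly in $w$. All the limits above are therefore unchanged. ∎
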